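# UNIVERSAL COMPRESSIVE SAMPLING AT THE GAUSSIAN THRESHOLD FROM A NEARLY LOGARITHMIC SEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that optimal compressive sampling does not need stochastically independent measurements. This answers a question of Do, Tran and Gan for noiseless recovery by basis pursuit. For fixed $\varepsilon>0$, large signal length $n$ and sparsity $k\ge\log^6 n$, we build from structurally random matrices an explicit sampler with four properties. (i) Every $k$-sparse signal in every orthonormal basis, both fixed before the seed is drawn, is recovered exactly with probability at least $1-\varepsilon$. (ii) The number of measurements is at most $1+\varepsilon$ times the Donoho–Tanner threshold of Gaussian matrices. (iii) Encoding takes $O(n\log n\log\log n)$ operations. (iv) The whole matrix is determined by $O(\log n\,(\log\log n)^3)$ random bits, or by $O(\log n\log\log n)$ bits when $k$ is proportional to $n$. The implied constants depend on $\varepsilon$, and in the last bound also on the proportion. No universal sampler improves on the Gaussian threshold, and about $\log_2 n$ bits are necessary at that threshold.

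***Index Terms***— Compressive sampling, structurally random matrices, derandomization, phase transition, basis pursuit

## 1. INTRODUCTION

A compressive sampler records $\Phi x$, where $x=\Psi\alpha\in\mathbb R^n$, the matrix $\Psi$ is orthogonal and $\alpha$ has at most $k$ nonzero entries. Basis pursuit returns the coefficient vector of least $\ell_1$ norm that agrees with the record. The sampler is *universal* if it works without knowledge of $\Psi$. The benchmark is the Gaussian matrix, for which recovery switches from failure to success near

$$m_*(k,n)=\min_{\tau\ge0}\Big\{k(1+\tau^2)+(n-k)\,\mathbb E(|g|-\tau)_+^2\Big\},\qquad g\sim N(0,1),\tag{1}$$

measurements [3, 4]. This number satisfies $k\le m_*\le 2k\log(n/k)+2k$.

One line of work extends this threshold to other matrices with independent entries [5, 6]. These need a random bit or more for each entry and have no fast algorithm.

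A second line subsamples a fast transform. The structurally random matrices of Do, Tran and Gan [1, 2] randomize the signal, transform it and keep a random set of outputs. They are universal with $O(k\log^2n)$ measurements. Independently drawn incoherent rows give $O(k\log n)$ [7], and the Gaussian threshold has recently been obtained for uniformly subsampled Fourier and Hadamard matrices [8]. All these analyses use the randomness of the row set. The paper [1] closes by asking whether independence of the measurements is necessary for optimal performance, and how the two are related quantitatively.

A third line reduces the randomness. Deterministic matrices work in a fixed basis [9] or for random signals [10], but none is universal [11]. Independent rows from combinatorial designs cost $O(\log n)$ bits each [12], and known short-seed restricted isometries cost more than $k$ bits [13, 14]. Subspace embeddings with polylogarithmic seeds exist [15], but they only give injectivity on the support. To our knowledge, all published universal guarantees with $k\,\mathrm{polylog}\,n$ measurements use at least order $k$ random bits.

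We reach $(1+\varepsilon)m_*$ measurements, in every basis, with $O(\log n\,(\log\log n)^3)$ bits. The support and signs of the signal are arbitrary. A matrix determined by $b$ bits has at most $b$ mutually independent nonconstant rows, so the measurements are very far from independent. For $k$ proportional to $n$, the sampler uses no random subsampling at all.

A main block of measurements supplies an approximate dual certificate. Two short sequences of small blocks then make it exact. Each small block essentially squares an error, so $O(\log\log n)$ blocks suffice, and we never need a property that holds for all sparse vectors at once.

Several ingredients are borrowed. Repairing an approximate certificate follows [5], and using a fresh block for each correction is Gross's golfing scheme [16, 7]. Iterated clipping appears in [17], and our matrix recursion is a randomized Newton–Schulz iteration. Summing independent copies of a limited-independence object and replacing them one by one follows Kane [18]. Flattening by random signs and a Hadamard transform is from [19].

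Section 2 defines the blocks and establishes their properties. Section 3 proves the recovery theorems. Section 4 gives lower bounds for all universal samplers, and Section 5 concludes.

## 2. STRUCTURALLY RANDOM MATRICES WITH SHORT SEEDS

### 2.1. Basic Definitions

Let $N$ be the least power of two with $N\ge n$, and let $H$ be the orthonormal Walsh–Hadamard matrix of order $N$. Vectors in $\mathbb R^n$ are padded with zeros. We write $\|\cdot\|$ for the Euclidean and operator norms. Logarithms are natural unless a base is shown.

For constant $q$, a $q$-wise independent vector of $N$ uniform signs can be generated from $O(\log n)$ bits [20]. A polynomial $X$ of degree $d$ in independent signs obeys the hypercontractive inequality [21]

$$\|X\|_{L_q}\le (q-1)^{d/2}\|X\|_{L_2}.\tag{2}$$

For even $q$, this remains true when the signs are only $qd$-wise independent.

We also use the generator of Gopalan, Kane and Meka [22, Theorem 1.1]. In polynomial time, it maps $O(\log(a\ell/\delta)(\log\log(a\ell/\delta))^2)$ uniform bits to a sequence $X\in[a]^\ell$ such that

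$$\Big|\mathbb E\prod_s f_s(X_s)-\mathbb E\prod_s f_s(U_s)\Big|\le\delta$$

for all functions $f_s$ from $[a]$ to the complex unit disk. Here $U$ is uniform on $[a]^\ell$.

**Definition 2.1.1:** A *generated sequence* is the output of this generator with $a,\ell\le N$ and $\delta=n^{-13}$. It costs $O(\log n(\log\log n)^2)$ bits.

**Definition 2.1.2:** We use three kinds of random $m\times n$ matrices, with $m\le n$. Each $D$ denotes a diagonal sign matrix, and distinct random objects have independent seeds.

(i) A *sum block* with $L$ terms is
$$\Phi_0=\sqrt{\frac{N}{nL}}\;\sum_{\ell=1}^L P\,D_\ell H D'_\ell ,$$
where $P$ keeps the first $m$ coordinates and each sign vector is 8-wise independent.

(ii) A *folding block* is $B=\Sigma D_2HD_1$, with 8-wise independent signs. The fixed matrix $\Sigma$ splits the $N$ coordinates into $m$ groups of size at most $\lceil N/m\rceil$ and sums each group.

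(iii) A *sampling block* is $B=\sqrt{N/m}\,SHD_2HD_1$. The matrix $S$ selects the coordinates $j_1,\dots,j_m$ of a generated sequence in $[N]^m$. Each sign vector is the entrywise product of a generated sign sequence and a 160-wise independent one.

Once its seed is expanded, a block or its transpose can be applied in $O(n\log n)$ operations, or $O(Ln\log n)$ for a sum block.

**Lemma 2.1.1:** Let $X$ be a generated sequence, and let $Y(x)=\sum_s f_s(x_s)$ be real with $|Y|\le n^2$. For $u\ge0$,
$$\Pr\{|Y(X)|>u+n^{-2}\}\le\Pr\{|Y(U)|>u\}+n^{-10}.$$

*Proof:* We may assume $u<n^2$. Put $\phi=n^2\,\mathbf 1_{[u,n^2]}*\mathbf 1_{[0,n^{-2}]}$. This function takes values in $[0,1]$, vanishes up to $u$, and equals one on $[u+n^{-2},n^2]$. By Plancherel and Cauchy–Schwarz, $\phi(y)=\int\hat\phi(\omega)e^{i\omega y}d\omega$ with $\int|\hat\phi|\le n^2$. The generator reproduces each $\mathbb Ee^{i\omega Y}$ within $n^{-13}$, and hence $\mathbb E\phi(Y)$ within $n^{-11}$. Apply this to $Y$ and $-Y$. ∎

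### 2.2. Problem Formulation and Main Results

A small block only has to preserve individual inner products. Below, $C_0\ge1$ is a sufficiently large absolute constant.

**Definition 2.2.1:** Let $B$ be a random $m\times n$ matrix and $E=I-B^TB$. We call $B$ *$p$-regular* if, for all fixed $a,b\in\mathbb R^n$, there is an event $\mathcal G$ of probability at least $1-n^{-5}$ such that
$$\|\langle a,Eb\rangle\mathbf 1_{\mathcal G}\|_{L_q}\le C_0\sqrt{q/m}\;\|a\|\|b\|\qquad(2\le q\le p).$$

If $B$ is $p$-regular, then so is $B\Psi$ for every orthogonal $\Psi$.

**Theorem 2.2.1:** A folding block is 4-regular.

**Theorem 2.2.2:** Fix $\theta\in(0,1)$. Let $n$ be large and $m\ge\log^4n$, and put $t_*=6\sqrt{\log n}$. A sampling block is $p$-regular for every $p$, with $\mathcal G=\{\sqrt m|\langle a,Eb\rangle|\le t_*\|a\|\|b\|\}$. For orthogonal unit vectors $a,b$ and $0\le t\le t_*$,
$$\Pr\{\sqrt m\,|\langle a,Eb\rangle|>t\}\le3e^{-(1-\theta)t^2/2}+n^{-8}.\tag{3}$$

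The sum block has a different task, which is to produce an approximate certificate. For a set $T$ of size $k$ and a sign vector $\sigma$ supported on $T$, let
$$Q_\sigma=\{y\in\mathbb R^n:\ y_i=\sigma_i\text{ on }T,\ |y_i|\le1-\theta\text{ off }T\}.$$

**Theorem 2.2.3:** Fix $\theta\in(0,1/20]$, $\rho>0$ and $\gamma\in(0,1]$, and put $K_0=20/\theta^2$. There are $L_0$ and $n_0$, depending only on $\theta,\rho,\gamma$, with the following property. Let $L\ge L_0$, $n\ge n_0$, $k\ge\rho n$ and $(1+4\theta)m_*\le m\le(1-\theta)n$. Then for all $\Psi,T,\sigma$, the sum block satisfies
$$\mathbb E\min_\lambda\big\{\mathrm{dist}^2(\Psi^T\Phi_0^T\lambda,Q_\sigma)+\gamma\|\lambda\|^2\big\}\le K_0\gamma n.\tag{4}$$

**Proofs:**

*For Theorem 2.2.1:* Take unit vectors $a,b$. Put $a'=HD_1a$ and $b'=HD_1b$, and let $\xi$ be the diagonal of $D_2$. Write $i\sim j$ for distinct indices in the same group. There are at most $N^2/m$ such ordered pairs, and
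$$\langle a,Eb\rangle=-\sum_{i\sim j}\xi_i\xi_ja'_ib'_j.$$
Given $D_1$, the second moment is at most $2\Omega$, where $\Omega=\sum_{i\sim j}(a'_ib'_j)^2$. By (2), the conditional fourth moment is at most $81(2\Omega)^2$. Also by (2), every $a'_i$ and $b'_j$ has $L_8$ norm at most $\sqrt{7/N}$, so $\|\Omega\|_{L_2}\le49/m$. Hence $\|\langle a,Eb\rangle\|_{L_4}\le30/\sqrt m$. ∎

*For Theorem 2.2.2:* Take unit vectors $a,b$. Put $a'=HD_1a$ and $\hat a=HD_2a'$, and similarly for $b$. Apply Hoeffding's inequality and Lemma 2.1.1 to each coordinate, conditioning on the other sign factor. Outside an event of probability $O(n^{-9})$, all entries of these four vectors are at most $\mu=6\sqrt{\log n/N}$ in absolute value.

Fix $D_1$ such that $a',b'$ obey this bound. Index coordinates by the group $\mathbb F_2^{\log_2N}$, and let $\xi$ be the diagonal of $D_2$. Then
$$v:=N\sum_j\hat a_j^2\hat b_j^2=\sum_{i_1+i_2+i_3+i_4=0}\xi_{i_1}\xi_{i_2}\xi_{i_3}\xi_{i_4}\,a'_{i_1}a'_{i_2}b'_{i_3}b'_{i_4}.$$
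If two indices coincide, so do the other two, and the term is constant. These terms add up to
$$1+2\langle a,b\rangle^2-2\sum_i(a'_ib'_i)^2\le\nu:=1+2\langle a,b\rangle^2.$$
The remainder consists of at most $N^3$ distinct monomials with coefficients at most $24\mu^4$ in absolute value. Its $L_2$ norm is therefore $O(\log^2n/\sqrt n)$. By (2) with $q=40$ and Markov's inequality, $v\le\nu+n^{-1/4}$ outside an event of probability $n^{-9}$.

Now fix $D_1,D_2$ with all these properties. We have
$$\langle a,Eb\rangle=\frac1m\sum_{s=1}^m\big(\langle a,b\rangle-N\hat a_{j_s}\hat b_{j_s}\big).$$
For independent uniform $j_s$, the summands are centered, have variance at most $v$, and are bounded by $37\log n$. Since $t_*\log n/\sqrt m\to0$, Bernstein's inequality and Lemma 2.1.1 give, after the conditioning is removed,
$$\Pr\{\sqrt m|\langle a,Eb\rangle|>t\}\le3\exp\Big(-\frac{t^2}{2\nu+o(1)}\Big)+n^{-8}\qquad(0\le t\le t_*).$$
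The case $\nu=1$ is (3). In general $\nu\le3$, so the right side is at most $4e^{-t^2/7}$ on this range. Taking $t=t_*$ gives $\Pr(\mathcal G^c)\le n^{-5}$, and integrating the tail gives the moment bounds. ∎

*For Theorem 2.2.3:* We smooth the objective, compare the sum block with a Gaussian matrix, and then evaluate the Gaussian case.

(i) Write $Q_\sigma=\prod_iI_i$. With $U$ uniform on $[-1,1]$, set
$$\phi_i(y)=\mathbb E\,\mathrm{dist}^2(y+\sqrt\gamma\,U,I_i)+\gamma y^2.$$
Then $\phi_i\ge\mathrm{dist}^2(\cdot,I_i)$ by Jensen's inequality, $\phi_i\le2\gamma$ on $I_i$, and $\phi_i(0)\le4$. Moreover $2\gamma\le\phi_i''\le4$, and $\phi_i''$ is $\gamma^{-1/2}$-Lipschitz. Define
$$f(y)=\sum_i\phi_i(y_i),\qquad F_A(\lambda)=f(A^T\lambda)+\gamma\|\lambda\|^2,\qquad V(A)=\min_\lambda F_A(\lambda).$$
It suffices to bound $\mathbb EV(\Phi_0\Psi)$. Note that $0\le V\le4n$.

(ii) Let $G$ be an $m\times n$ matrix with independent $N(0,1/n)$ entries, written as a sum of $L$ independent copies of $G/\sqrt L$. Let $\Delta$ be either one such copy or one of the $L$ terms of $\Phi_0\Psi$. In both cases the entries of $\Delta$ are centered and uncorrelated, with variance $1/(nL)$. In both cases, also,
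$$\mathbb E\|\Delta\|^4=O(L^{-2}),\qquad \|\langle a,\Delta b\rangle\|_{L_4}\le\frac{3\|a\|\|b\|}{\sqrt{nL}}.\tag{5}$$
For the structured term, these follow from $\|\Delta\|\le\sqrt{2/L}$ and from (2).

**Proposition 2.2.1:** For each fixed matrix $A$ there is a polynomial $\pi_A$ of degree at most two such that, in both cases,
$$\mathbb E|V(A+\Delta)-\pi_A(\Delta)|\le C_\gamma\, nL^{-3/2}.$$
The constant $C_\gamma$ depends only on $\gamma$.

*Proof:* All implied constants here depend only on $\gamma$. Let $\lambda$ minimize $F_A$, and put $y=A^T\lambda$, $h=\nabla f(y)$ and $\Gamma=\nabla^2f(y)$. Then $Ah+2\gamma\lambda=0$. Also $\|\lambda\|^2\le4n/\gamma$ and $\|h\|^2\le8f(y)\le32n$.

Let $\mathcal H=A\Gamma A^T+2\gamma I$. Since $\mathcal H\succeq2\gamma(AA^T+I)$, the matrices $\mathcal H^{-1}$, $\mathcal H^{-1}A$ and $A^T\mathcal H^{-1}A$ have norm at most $1/(2\gamma)$, however large $A$ is. Define
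$$\mu=-\mathcal H^{-1}(\Delta h+A\Gamma\Delta^T\lambda),\qquad u=A^T\mu+\Delta^T\lambda,\qquad v=\Delta^T\mu .$$
Both $\mu$ and $u$ have the form $M_1\Delta h+M_2\Delta^T\lambda$, for fixed matrices $M_1,M_2$ of bounded norm. Hence
$$\|\mu\|+\|u\|=O(\sqrt n\|\Delta\|),\qquad\|v\|=O(\sqrt n\|\Delta\|^2),\qquad\|u_i\|_{L_4}=O(L^{-1/2}),\tag{6}$$
where the last estimate uses (5).

Put $\bar A=A+\Delta$ and $\bar\lambda=\lambda+\mu$, so that $\bar A^T\bar\lambda=y+u+v$. Define
$$\pi_A(\Delta)=f(y)+\langle h,u+v\rangle+\tfrac12\langle u,\Gamma u\rangle+\gamma\|\lambda+\mu\|^2.$$
This has degree at most two in $\Delta$, and Taylor's theorem gives
$$|F_{\bar A}(\bar\lambda)-\pi_A(\Delta)|=O\big(\|u\|_3^3+\|u\|\|v\|+\|v\|^2\big).$$

It remains to show that $\bar\lambda$ nearly minimizes $F_{\bar A}$. Write $\nabla f(y+u+v)=h+\Gamma u+e$, where $\|e\|=O(\|v\|+\|u\|_4^2)$. The definition of $\mu$ says that $\Delta h+A\Gamma u+2\gamma\mu=0$. Therefore
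$$\bar A(h+\Gamma u)+2\gamma\bar\lambda=\Delta\Gamma u.$$
By strong convexity of $f$, for every $z$,
$$F_{\bar A}(\bar\lambda+z)-F_{\bar A}(\bar\lambda)\ge\langle e,\bar A^Tz\rangle+\langle\Delta\Gamma u,z\rangle+\gamma\|\bar A^Tz\|^2+\gamma\|z\|^2\ge-\frac{\|e\|^2+\|\Delta\Gamma u\|^2}{4\gamma}.$$
By (5) and (6), each error term above has expectation $O(nL^{-3/2})$. ∎

The expectation of $\pi_A(\Delta)$ is the same in the two cases. Replace the $L$ terms one at a time, conditioning on the sum $A$ of the others. This gives
$$|\mathbb EV(\Phi_0\Psi)-\mathbb EV(G)|\le2C_\gamma nL^{-1/2}.\tag{7}$$

(iii) The statistical dimension of a closed convex cone $\mathcal C$ is $\delta(\mathcal C)=n-\mathbb E\,\mathrm{dist}^2(\mathbf g,\mathcal C)$, with $\mathbf g$ standard normal in $\mathbb R^n$. By [4, Theorem I], a uniformly random $m$-dimensional subspace meets $\mathcal C$ nontrivially with probability at least $1-\beta$ whenever
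$$m+\delta(\mathcal C)\ge n+\sqrt{8n\log(4/\beta)}.$$

Let $\mathcal C$ be the cone generated by $Q_\sigma$, and let $\tau$ attain the minimum in (1). Comparing with the subset $\frac{\tau}{1-\theta}Q_\sigma$ shows that
$$n-\delta(\mathcal C)\le(1-\theta)^{-2}m_*\le(1+3\theta)m_*\le m-\theta\rho n.$$
So with probability $1-o(1)$, some $G^T\lambda$ lies in $Q_\sigma$. With probability $1-o(1)$, the least singular value of $G$ is also at least $1-\sqrt{m/n}-\theta/4\ge\theta/4$ [23]. On both events $\|\lambda\|^2\le16n/\theta^2$, and so
$$\mathbb EV(G)\le(2+16/\theta^2)\gamma n+o(n).$$
Together with (7), this proves (4). ∎

## 3. COMPRESSIVE SAMPLING WITH A SHORT SEED

**Definition 3.1:** A random matrix $\Phi$ is *$(k,\varepsilon)$-universal* if the following holds for every orthogonal $\Psi$ and every $\alpha$ with at most $k$ nonzero entries. With probability at least $1-\varepsilon$, the vector $\alpha$ is the unique solution of
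$$\min\|\alpha'\|_1\quad\text{subject to}\quad\Phi\Psi\alpha'=\Phi\Psi\alpha.$$

The samplers below are computed from their seeds in polynomial time. Once the seed is expanded, $\Phi$ and $\Phi^T$ can be applied in $O(n\log n\log\log n)$ operations.

**Theorem 3.1:** (*Linear sparsity*) Fix $\varepsilon,\rho\in(0,1)$. For large $n$ and $\rho n\le k\le n$, there is a $(k,\varepsilon)$-universal sampler with at most $(1+\varepsilon)m_*(k,n)$ rows and a seed of $O(\log n\log\log n)$ bits. Its only random ingredients are $O(\log\log n)$ vectors of 8-wise independent signs. The implied constants depend on $\varepsilon$ and $\rho$.

**Theorem 3.2:** (*General sparsity*) Fix $\varepsilon\in(0,1)$. For large $n$ and $\log^6n\le k\le n$, there is a $(k,\varepsilon)$-universal sampler with at most $(1+\varepsilon)m_*(k,n)$ rows and a seed of $O(\log n(\log\log n)^3)$ bits. The implied constants depend only on $\varepsilon$.

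A smaller sparsity can be handled by running Theorem 3.2 with $k=\lceil\log^6n\rceil$, at the price of $O(\log^7n)$ rows.

**Proofs:**

Put $\theta=\varepsilon/20$. Absorb $\Psi$ into every block, which preserves regularity. Choose a set $T$ of size $k$ containing the support of $\alpha$. Choose a sign vector $\sigma$ on $T$ that agrees with the signs of the nonzero entries of $\alpha$. Let $P_T$ and $P_{T^c}$ be the coordinate projections.

Write $v\equiv w$ when $v-w$ lies in the span of the rows drawn so far. After a block $B$ is drawn, $Ev\equiv v$ for all $v$, where $E=I-B^TB$.

**Definition 3.2:** A *reduction* is an $n\times n$ matrix $W$ such that $Wv\equiv v$ for all $v$, and $WP_{T^c}=P_{T^c}$. It is *exact* if $P_TW=0$. For a given $p\ge4$, put
$$\zeta(W)=\|P_TW\|_F^2,\qquad\kappa(W)=\Big(\frac1k\sum_{i\notin T}\|W^Te_i\|^p\Big)^{1/p}.$$

(i) The first step is a form of the usual dual criterion.

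**Proposition 3.1:** Suppose that an exact reduction $W$ exists, and that $\sigma\equiv w$ for some $w$ supported on $T^c$ with $\|w\|_\infty<1$. Then basis pursuit recovers $\alpha$ uniquely.

*Proof:* Let $h\ne0$ be in the kernel. Then $h=W^Th=W^TP_{T^c}h$, so $P_{T^c}h\ne0$. Since $\langle\sigma,h\rangle=\langle w,h\rangle$,
$$\|\alpha+h\|_1\ge\|\alpha\|_1+\langle w,h\rangle+\|P_{T^c}h\|_1>\|\alpha\|_1.\qquad∎$$

(ii) Next we make an approximate reduction exact. Put $J=\lceil\log_2\log_2n\rceil+1$. For $1\le M\le n$, a *ladder of size $M$* consists of independent $p$-regular blocks $B_1,\dots,B_J$, where $B_j$ has $m_j=\lceil2^{-j}M\rceil$ rows. It has at most $M+J$ rows in all. A ladder is always drawn independently of what precedes it.

We use the following fact, which is immediate by induction. If $R\ge1$, $x_0\le x\le1/(2DR^2)$ and $0\le x_j\le DR^jx_{j-1}^2$, then
$$x_j\le x\,R^{-j}\,2^{1-2^j}.\tag{8}$$
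In particular $x_J\le2x/n^2$.

**Proposition 3.2:** Put $x_*=\theta/(64C_0^2)$. Let $W$ be a reduction with $\zeta(W)\le xM$, where $x\le x_*$. For large $n$, with probability at least $1-3\theta$, a ladder of size $M$ yields an exact reduction $W_*$ with
$$\kappa(W_*)\le2\theta^{-1/4}e^{5C_0\sqrt{px}}\,\kappa(W).$$

*Proof:* In round $j$, let $W$ be the current reduction. Put $Z=P_TW$, $a_i=W^Te_i$ for $i\notin T$, and $E=I-B_j^TB_j$. Define
$$W'=P_{T^c}W+WEZ.$$
Then $W'v\equiv P_{T^c}Wv+Zv=Wv\equiv v$. Also $ZP_{T^c}=0$, so $W'P_{T^c}=P_{T^c}$. Thus $W'$ is a reduction, and its data are
$$Z'=ZEZ,\qquad a_i'=a_i+Z^TEa_i .$$

Condition on the past. Apply regularity to each column of $Z$ paired with each row of $Z$ and with each $a_i$. At most $n^2$ of these pairs are nonzero, so the intersection $\mathcal G_j$ of their events has probability at least $1-n^{-3}$. Write $\zeta_j,\kappa_j$ for the values after round $j$. Regularity with $q=2$ gives
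$$\mathbb E[\zeta_j\mathbf 1_{\mathcal G_j}]\le2C_0^2\zeta_{j-1}^2/m_j.\tag{9}$$
We have $\|Z^TEa_i\|^2=\sum_t\langle Ze_t,Ea_i\rangle^2$. Regularity with $q=p$ and Minkowski's inequality therefore give
$$\mathbb E[\kappa_j^p\mathbf 1_{\mathcal G_j}]\le\kappa_{j-1}^p\Big(1+C_0\sqrt{p\,\zeta_{j-1}/m_j}\Big)^p.\tag{10}$$

Put $D=2C_0^2/\theta$ and $x_j=\zeta_j/M$. Call round $j$ successful if $\mathcal G_j$ occurs and $x_j\le D4^jx_{j-1}^2$. By (9) and Markov's inequality, it fails with conditional probability at most $\theta2^{-j}+n^{-3}$. So all rounds succeed with probability at least $1-2\theta$.

As long as the rounds succeed, (8) applies with $R=4$, because $x_*=1/(32D)$. It gives $\zeta_{j-1}/m_j\le4x\,2^{-j}$ and, at the end, $\zeta_J\le1/4$. Since $\sum_{j\ge1}2\cdot2^{-j/2}<5$, iterating (10) gives
$$\mathbb E[\kappa_J^p\,;\text{ all rounds succeed}]\le\big(e^{5C_0\sqrt{px}}\kappa_0\big)^p.$$
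Discarding a further event of probability $\theta$, we have $\kappa_J\le\theta^{-1/4}e^{5C_0\sqrt{px}}\kappa_0$.

The final $W$ has $\|Z\|\le1/2$. Set $W_*=P_{T^c}W(I-Z)^{-1}$. Since $P_{T^c}Wv\equiv(I-Z)v$ and $(I-Z)^{-1}P_{T^c}=P_{T^c}$, this is an exact reduction. Its row norms are at most $2\|a_i\|$. ∎

(iii) A second ladder converts a small $\ell_2$ error into a small $\ell_\infty$ error.

**Proposition 3.3:** Let $\kappa\ge1$, and put $K=4C_0^2\kappa^2/\theta^3$ and $\eta=\eta(\theta,\kappa)=1/(2048K^2)$. Let $W$ be an exact reduction with $\kappa(W)\le\kappa$, and let $\|r\|^2\le\eta k$. For large $n$, with probability at least $1-2\theta$, a ladder of size $M\ge\theta pk$ yields $w\equiv r$ that is supported on $T^c$ and satisfies $\|w\|_\infty<\theta$.

*Proof:* Put $a_i=W^Te_i$, $r_0=r$ and $\theta_j=\theta2^{-j-1}$. In round $j$, let $E=I-B_j^TB_j$ and form $v=WEr_{j-1}$. Then $v\equiv r_{j-1}$, the vector $v$ is supported on $T^c$, and $v_i=\langle a_i,Er_{j-1}\rangle$. Split $v=w_j+r_j$, where $w_j$ keeps the entries of absolute value at most $\theta_j$. Then
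$$\|r_j\|^2\le\theta_j^{2-p}\sum_{i\notin T}|v_i|^p.$$

Condition on the past, and let $\mathcal G_j$ be the intersection of the regularity events for the pairs $(a_i,r_{j-1})$. With $x_j=\|r_j\|^2/k$, we obtain
$$\mathbb E[x_j\mathbf 1_{\mathcal G_j}]\le\theta_j^2\Big(\frac{C_0^2\kappa^2p\,k\,x_{j-1}}{m_j\theta_j^2}\Big)^{p/2}\le\theta_j^2\big(K8^jx_{j-1}\big)^{p/2}.$$
If $K8^jx_{j-1}\le1$, the exponent $p/2$ may be replaced by 2. Markov's inequality then gives
$$x_j\le K^232^jx_{j-1}^2$$
except with conditional probability $\theta2^{-j}+n^{-4}$.

Apply (8) with $D=K^2$, $R=32$ and $x=\eta$. At each step it gives $K8^jx_{j-1}\le8K\eta\le1$, so the induction continues. With probability at least $1-2\theta$, we end with $\|r_J\|^2\le2\eta k/n^2<\theta^2/4$. Take $w=w_1+\dots+w_J+r_J$, and note that $\sum_j\theta_j<\theta/2$. ∎

Each sampler consists of a main block and two ladders. The main block must supply a reduction that meets the hypothesis of Proposition 3.2. It must also supply a decomposition
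$$\sigma\equiv w_0+r,\qquad w_0\text{ supported on }T^c,\quad\|w_0\|_\infty\le1-\theta,\quad\|r\|^2\le\eta k.\tag{11}$$
Propositions 3.2, 3.3 and 3.1, in that order, then give exact recovery.

*For Theorem 3.1:* If $(1+\varepsilon)m_*\ge n$, take $\Phi=I$. Otherwise let $m_0=\lceil(1+4\theta)m_*\rceil$, which is at most $(1-\theta)n$ for large $n$. The main block is a sum block with $m_0$ rows and a constant number $L$ of terms, chosen below. The two ladders consist of folding blocks, with $p=4$ and $M=4\theta k$. Since $k\le m_*$, the total number of rows is at most
$$(1+12\theta)m_*+2J+1\le(1+\varepsilon)m_*.$$

Write $A=\Phi_0\Psi$ and $A_T=AP_T$. Put $\gamma_1=4x_*\theta^2\rho/K_0$ and
$$W_0=I-A^T(A_TA_T^T+\gamma_1I)^{-1}A_T.$$
This is a reduction. The matrix $Z=P_TW_0$ is symmetric with $0\preceq Z\preceq P_T$. For each sign vector $s$ on $T$,
$$\langle s,Zs\rangle=\min_\lambda\big\{\|s-A_T^T\lambda\|^2+\gamma_1\|\lambda\|^2\big\}.$$
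This is at most the minimum in (4) for the box $Q_s$. Averaging over $s$ gives, for $L\ge L_0(\theta,\rho,\gamma_1)$,
$$\mathbb E\,\zeta(W_0)\le\mathbb E\operatorname{tr}Z\le K_0\gamma_1n.$$
Hence $\zeta(W_0)\le x_*M$ with probability at least $1-\theta$.

Next, $\|W_0^Te_i\|\le1+\|Ae_i\|/(2\sqrt{\gamma_1})$. By (2), every entry of $Ae_i$ has $L_4$ norm at most $3/\sqrt n$, so $\mathbb E\|Ae_i\|^4\le81$. Thus $\mathbb E\,\kappa(W_0)^4\le81/(\rho\gamma_1^2)$. With probability at least $1-\theta$,
$$\kappa(W_0)\le\kappa_0:=3(\theta\rho\gamma_1^2)^{-1/4}.$$
This bound does not depend on $L$, so the remaining constants can be fixed before $L$. Put
$$\kappa=2\theta^{-1/4}e^{10C_0}\kappa_0,\qquad\eta=\eta(\theta,\kappa),\qquad\gamma_2=\eta\theta\rho/K_0.$$
Now choose $L$ so that Theorem 2.2.3 holds for both $\gamma_1$ and $\gamma_2$.

By (4) with $\gamma_2$, with probability at least $1-\theta$ there are $\lambda$ and $y\in Q_\sigma$ such that $\|y-A^T\lambda\|^2\le\eta k$. Then (11) holds with $w_0=\sigma-y$ and $r=y-A^T\lambda$.

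Including the two ladders, the failure probability is at most $8\theta\le\varepsilon$. The sampler uses $2L+4J$ sign vectors, each costing $O(\log n)$ bits, and $L+2J$ fast transforms. ∎

*For Theorem 3.2:* Put $\Lambda=\log(n/k)$, and let $\Lambda_0\ge4$ be a large constant depending only on $\varepsilon$. If $\Lambda\le\Lambda_0$, apply Theorem 3.1 with $\rho=e^{-\Lambda_0}$. Assume from now on that $\Lambda>\Lambda_0$.

We first check that $2k\Lambda\le(1+\theta)m_*$. In (1), any $\tau$ with $\tau^2\ge2\Lambda/(1+\theta)$ makes the first term large enough. For smaller $\tau$, the second term is at least
$$\tfrac12ke^\Lambda(2\pi)^{-1/2}e^{-(\tau+2)^2/2},$$
which exceeds $2k\Lambda$ when $\Lambda_0$ is large.

All blocks are now sampling blocks. The main block has $m_0=\lceil2k\Lambda/(1-\theta)^4\rceil$ rows. The two ladders have $p=\Lambda$ and $M=\theta k\Lambda$. Since $k\ge\log^6n$ and $2^J<4\log_2n$, every block has at least $\log^4n$ rows, so Theorem 2.2.2 applies. The total number of rows is at most
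$$(1+\theta)(1+6\theta)m_*+2J+1\le(1+\varepsilon)m_*.$$

Take $W_0=I$. Then $\kappa(W_0)\le(n/k)^{1/\Lambda}=e$. Also $\zeta(W_0)=k=xM$ with $x=1/(\theta\Lambda)$, and $x\le x_*$ for large $\Lambda_0$. Because $px=1/\theta$, Proposition 3.2 gives an exact reduction with
$$\kappa(W_*)\le\kappa:=2e\,\theta^{-1/4}e^{5C_0/\sqrt\theta}.$$
Thus $\eta=\eta(\theta,\kappa)$ depends only on $\varepsilon$.

It remains to obtain (11). Let $E$ belong to the main block and put $v=E\sigma$, so that $v\equiv\sigma$. Let $w_0$ keep the entries of $v$ on $T^c$ that have absolute value at most $1-\theta$, and put $r=v-w_0$. Let $\mathcal G$ be the intersection of the regularity events for the pairs $(e_i,\sigma)$. It has probability at least $1-n^{-4}$.

On $T$, regularity gives
$$\mathbb E[\|P_Tr\|^2\mathbf 1_{\mathcal G}]\le2C_0^2k^2/m_0\le C_0^2k/\Lambda.$$
For $i\notin T$ we have $e_i\perp\sigma$, so $\sqrt{m_0/k}\,|v_i|$ obeys the tail bound (3). Put $t_0=(1-\theta)\sqrt{m_0/k}$, so that $t_0^2\ge2\Lambda/(1-\theta)^2$. Integrating (3) from $t_0$ to $t_*$ gives
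$$\mathbb E[r_i^2\mathbf 1_{\mathcal G}]\le\frac{k}{m_0}\Big[3\Big(t_0^2+\frac2{1-\theta}\Big)e^{-(1-\theta)t_0^2/2}+t_*^2n^{-8}\Big]\le6e^{-(1+\theta)\Lambda}+n^{-7}.$$
(If $t_0\ge t_*$, the left side is zero.) Summing over $i$ and using $n=ke^\Lambda$,
$$\mathbb E[\|r\|^2\mathbf 1_{\mathcal G}]\le k\Big(\frac{C_0^2+1}{\Lambda}+6e^{-\theta\Lambda}\Big)\le\theta\eta k$$
for large $\Lambda_0$. So (11) holds with probability at least $1-2\theta$.

The total failure probability is at most $7\theta\le\varepsilon$. There are $2J+1$ blocks, each using $O(\log n(\log\log n)^2)$ bits and $O(n\log n)$ operations. ∎

## 4. LIMITS ON EVERY UNIVERSAL SAMPLER

Two elementary arguments show how close these theorems are to the best possible.

**Proposition 4.1:** Let $\Phi$ be any random $m\times n$ matrix with $m\le n$, and fix $\alpha$. In some orthonormal basis, basis pursuit recovers $\alpha$ with probability no greater than it does for an $m\times n$ Gaussian matrix.

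*Proof:* Success depends only on the kernel, and shrinking the kernel cannot hurt. So we may assume that $\Phi$ has rank $m$. For a Haar-distributed $\Psi$, the kernel of $\Phi\Psi$ has the same law as that of a Gaussian matrix. Some $\Psi$ does no better than the average. ∎

For example, let $\alpha$ have exactly $k$ nonzero entries, with $k/\sqrt n\to\infty$, and let $m\le(1-\varepsilon)m_*$. The Gaussian success probability then tends to zero [4, Theorem II and Proposition 4.5]. See [3] for the threshold $2k\log(n/k)$ when $k/n\to0$.

**Proposition 4.2:** Let $m<n$ and $\varepsilon<1/2$. If a $(k,\varepsilon)$-universal $m\times n$ sampler is determined by $b$ uniform bits, then $2^b>k(n-1)/m$.

*Proof:* Put $d=\lfloor(n-1)/m\rfloor$ and suppose that $2^b\le2kd$. Split at least half of the seeds into at most $k$ groups of size at most $d$. The matrices in each group have a common nonzero kernel vector. Choose $\Psi$ so that the span of its first $k$ columns contains these vectors, and let $\alpha$ be the indicator of $\{1,\dots,k\}$.

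For each chosen seed, $\Phi\Psi$ has a kernel vector $h\ne0$ supported on $\{1,\dots,k\}$. The function $\|\alpha+th\|_1$ is affine near $t=0$, so $\alpha$ is not the unique minimizer. This contradicts universality. Hence $2^b>2kd\ge k(n-1)/m$. ∎

For $m<n$ with $m\le2m_*$, this gives $b\ge\log_2n-\log_2\log n-O(1)$. In that range, the seed length is therefore optimal within a factor $O(\log\log n)$ in Theorem 3.1, and within a factor $O((\log\log n)^3)$ in Theorem 3.2.

## 5. CONCLUSIONS AND FUTURE WORKS

For exact recovery of a fixed sparse signal with $k\ge\log^6n$, independence of the measurements is unnecessary. A nearly logarithmic seed gives universality, the Gaussian threshold up to a factor $1+\varepsilon$, and an encoder within a factor $\log\log n$ of FFT time. A logarithmic seed is unavoidable. At linear sparsity, the sampler needs only fixed rows and 8-wise independent signs.

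The guarantees have limits. They concern noiseless measurements and each signal separately, and they do not assert a restricted isometry property. The failure probability is an arbitrary fixed constant, and we have not tried to make the dependence on $\varepsilon$ practical.

Two questions remain open. The first is whether $O(\log n)$ bits suffice, which would give an explicit universal family of polynomial size. Our construction misses this because every block has its own seed. The second is whether a seed this short can also match the stability of Gaussian matrices under noise.
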